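\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\pat}{\partial}
\newcommand{\nmax}{{n_{\max}}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Partition Function Formula\\[3mm]
for Positive Integer Charges on a Circle at $\beta=2$}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jokela, J\"arvinen and Keski-Vakkuri expressed the canonical partition function of a Coulomb gas of positive integer charges on the unit circle, at inverse temperature $\beta=2$, as a differential operator acting on a Toeplitz determinant. We give a short, self-contained proof for every combination of such charges. The Boltzmann weight is itself a Toeplitz determinant, as one sees by making a single matrix triangular, and the formula then follows from the chain rule. The same identity gives their explicit combinatorial sum and, as a formal power series in the fugacities, their grand canonical formula.
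\end{abstract}

\section{Introduction and Summary}

Charges that repel logarithmically on a circle form one of the basic solvable models of statistical mechanics. When all the charges are equal, the model is the Dyson gas, whose canonical partition function is known at every temperature \cite{Dyson,goodwilson}. Mixtures are harder. The charge ratio $1:2$ was studied by Forrester \cite{Forrester}, and arbitrary mixtures of positive integer charges at inverse temperature $\beta=2$ by Jokela, J\"arvinen and Keski-Vakkuri \cite{JJK}. Their main result gives the partition function as a product of differential operators $D_n$, one for each particle of charge $n$, acting on a Toeplitz determinant. Later, Sinclair \cite{Sinclair} and Wolff and Wells \cite{WW} used confluent Vandermonde determinants to write partition functions of mixtures as Berezin integrals\footnote{These formulas require $\sqrt\beta\,q$ to be an integer for each charge $q$, which excludes integer charges at $\beta=2$. The only earlier derivation known to us of the result proved here is that of \cite{JJK}.}.

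The derivation in \cite{JJK} starts from a generating functional for the Dyson gas. It takes functional derivatives, merges unit charges into multiple ones, and removes the divergent self-energies by further, suitably normalized, derivatives.

Here we show that these steps can all be dropped. The key observation is that $D_n$ is the angular average of the $n$th power of \emph{one} first-order operator. Each particle therefore probes the Toeplitz determinant in just one direction. On the span of these directions the determinant is a single monomial, whose coefficient is the Boltzmann weight. We prove this last fact from scratch, for all particles at once, by bringing the matrix to triangular form. The proof of the operator formula uses no sums over permutations and no Vandermonde determinant, confluent or ordinary.

The linear algebra involved is classical. Matrices of the kind we meet occur in the theory of linear recurrences and in Prony's method \cite{HL,BY}, and the polynomials that make them triangular are those of Newton interpolation \cite{deBoor}. Our contribution is to recognize the formula of \cite{JJK} as the integrated form of one such determinant evaluation. The scope is that of the original result: $\beta=2$, arbitrary positive integer charges, and arbitrary particle numbers.

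Section 2 fixes the notation and states the result. Section 3 evaluates the determinant, and section 4 completes the proof. Section 5 works out an example. In appendix \ref{appA} we deduce the explicit finite sum that \cite{JJK} obtains by a separate calculation, and in appendix \ref{appB} we compare the argument with earlier work.

\section{Setup}

Let there be $N_n$ particles of charge $n$, for $n=1,\ldots,\nmax$. We number all the particles by $a=1,\ldots,P$, and write $q_a$ for the charge and $z_a=e^{it_a}$ for the position of particle $a$. The total charge is
\be
 M=\sum_{a=1}^P q_a=\sum_{n=1}^{\nmax} nN_n \ .
\ee
The energy is $H=-\sum_{a<b}q_aq_b\log|z_a-z_b|$, so the Boltzmann weight at $\beta=2$ is
\be \label{rho}
 \rho=e^{-2H}=\prod_{a<b}|z_a-z_b|^{2q_aq_b} \ .
\ee
The canonical and grand canonical partition functions are
\be \label{Zdef}
 Z_{\rm C}=\frac{1}{\prod_n N_n!}\int\prod_{a=1}^P\frac{dt_a}{2\pi}\,\rho \ ,
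 \qquad
 Z_{\rm G}=\sum_{N_1,\ldots,N_\nmax\ge0} Z_{\rm C}\prod_n\hat z_n^{N_n} \ ,
\ee
where the angles run over $[0,2\pi]$ and the $\hat z_n$ are the fugacities.

Take independent variables $\hat j_m$, $m\in\mathbb Z$, and form the Toeplitz matrix
\be
 \left(T^{(M)}[j]\right)_{kl}=\hat j_{k-l} \ ,\qquad 1\le k,l\le M \ ,
\ee
and the operators
\be \label{Dn}
 D_n=\frac{1}{n!\,[(n-1)!]^n}\sum_{m_1+\cdots+m_n=0}\ \prod_{k=1}^n m_k^{\,n-1}\frac{\pat}{\pat\hat j_{m_k}} \ .
\ee
We use the conventions $0^0=1$ and $\det T^{(0)}=1$. The matrix $T^{(M)}$ contains only the $\hat j_m$ with $|m|<M$. All sums over modes are therefore finite when they act on it, and it makes no difference whether they are cut off at $\pm M$.

The result to be proved, equations (29) and (30) of \cite{JJK}, is that for all $N_1,\ldots,N_\nmax\ge0$
\be \label{ZC}
 Z_{\rm C}=\left.\left[\prod_{n=1}^{\nmax}\frac{D_n^{N_n}}{N_n!}\right]\det T^{(M)}[j]\,\right|_{j=0} \ ,
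\ee
and that, as formal power series in the fugacities,
\be \label{ZG}
 Z_{\rm G}=\left.\exp\left[\sum_{n=1}^{\nmax}\hat z_nD_n\right]\sum_{M=0}^\infty\det T^{(M)}[j]\,\right|_{j=0} \ .
\ee

\section{The Boltzmann weight and Toeplitz determinants} \label{detsec}

The two systems of total charge $M=2$ show the pattern. For two unit charges, the choice $\hat j_m=x_1z_1^m+x_2z_2^m$ gives $\det T^{(2)}=x_1x_2|z_1-z_2|^2$. For one double charge, the choice $\hat j_m=x_1mz_1^m$ gives $\det T^{(2)}=x_1^2$. In general we attach a variable $x_a$ to each particle and set
\be \label{source}
 \hat j_m=\sum_{a=1}^P x_a\,\frac{m^{q_a-1}}{(q_a-1)!}\,z_a^m \ .
\ee
We claim that then
\be \label{key}
 \det T^{(M)}[j]=\rho\,\prod_{a=1}^P x_a^{q_a} \ .
\ee
Both sides are continuous in the positions, so in the proof we may take the $z_a$ to be distinct.

For a Laurent polynomial $F(z)$ put
\be
 L(F)=\sum_{a=1}^P x_a\,[u^{q_a-1}]\,F(z_ae^u) \ ,
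\ee
where $[u^p]$ extracts the Taylor coefficient of $u^p$. The map $L$ is linear and $L(z^m)=\hat j_m$. Particle $a$ contributes nothing to $L(F)$ if $F$ vanishes to order at least $q_a$ at $z_a$.

Let $w_1,\ldots,w_M$ list the positions, with $z_a$ repeated $q_a$ times, and define
\be
 f_k(z)=\prod_{r<k}(z-w_r) \ ,\qquad
 g_l(z)=\prod_{r>l}\left(w_r^{-1}-z^{-1}\right) \ ,\qquad
 G_{kl}=L(f_kg_l)
\ee
for $1\le k,l\le M$. Writing $f_k=\sum_{s=1}^M U_{ks}z^{s-1}$ and $g_l=\sum_{s=1}^M V_{ls}z^{1-s}$, we have $G=U\,T^{(M)}\,V^{\mathsf T}$. The matrix $U$ is triangular with unit diagonal. Reversing the rows of $V$ makes it triangular with diagonal $1,-1,1,\ldots$, and the reversal and the diagonal each give the sign $(-1)^{M(M-1)/2}$. Hence $\det U=\det V=1$ and $\det T^{(M)}=\det G$.

\emph{The matrix $G$ is triangular.} Indeed, if $k>l$, every index $r$ satisfies $r<k$ or $r>l$. Then $f_kg_l$ vanishes to order at least $q_a$ at every $z_a$, and $G_{kl}=0$.

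On the diagonal, $f_kg_k$ has one factor for each index $r\ne k$. If $w_k=z_a$, it vanishes to order exactly $q_a-1$ at $z_a$, and to order $q_b$ at every other $z_b$. So $G_{kk}$ is $x_a$ times the leading coefficient of $(f_kg_k)(w_ke^u)$, meaning its first nonzero Taylor coefficient in $u$. Leading coefficients multiply, so $\det G$ is $\prod_a x_a^{q_a}$ times the leading coefficient of
\begin{align}
 \prod_{k=1}^M (f_kg_k)(w_ke^u)
 &=\prod_{r<k}\left(w_ke^u-w_r\right)\left(w_k^{-1}-w_r^{-1}e^{-u}\right) \nonumber\\
 &=\prod_{r<k}\left(|w_k-w_r|^2+e^u+e^{-u}-2\right) \ . \label{pairs}
\end{align}
Here $e^u+e^{-u}-2=u^2+{\cal O}(u^4)$. A pair $r<k$ belonging to the same particle therefore contributes $1$, while each of the $q_aq_b$ pairs belonging to two different particles $a$ and $b$ contributes $|z_a-z_b|^2$. The product is $\rho$, and \eq{key} is proved.

\section{The partition functions} \label{Zsec}

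Consider the commuting first-order operators
\be
 d_n(z)=\sum_m\frac{m^{n-1}}{(n-1)!}\,z^m\frac{\pat}{\pat\hat j_m} \ .
\ee
Averaging $d_n(z)^n$ over the circle imposes $m_1+\cdots+m_n=0$, so the definition \eq{Dn} says that
\be \label{power}
 D_n=\int\frac{dt}{2\pi}\,\frac{d_n(e^{it})^n}{n!} \ .
\ee
By the chain rule, $\pat/\pat x_a$ acts as $d_{q_a}(z_a)$ under the linear substitution \eq{source}. Taking the Taylor coefficient of $\prod_a x_a^{q_a}$ in \eq{key} thus gives
\be \label{local}
 \rho=\left.\left[\prod_{a=1}^P\frac{d_{q_a}(z_a)^{q_a}}{q_a!}\right]\det T^{(M)}[j]\,\right|_{j=0} \ .
\ee
Each position occurs in just one factor. Integrating over the positions with \eq{power} and dividing by $\prod_nN_n!$ proves \eq{ZC}.

For the grand canonical ensemble, the coefficient of $\prod_n\hat z_n^{N_n}$ in the exponential in \eq{ZG} is $\prod_nD_n^{N_n}/N_n!$, a homogeneous operator of order $\sum_nnN_n$. The polynomial $\det T^{(M)}$ is homogeneous of degree $M$, so only $M=\sum_nnN_n$ survives at $j=0$. By \eq{ZC} this term is $Z_{\rm C}$, which proves \eq{ZG}.\footnote{The formal reading, which is also that of \cite{JJK}, is unavoidable once multiple charges are allowed. Dyson's formula \cite{Dyson,goodwilson} states that the average of $\prod_{a<b}|z_a-z_b|^{2p}$ over $N$ points of the circle is $(pN)!/(p!)^N$ for every positive integer $p$. For $N$ particles of a single charge $n$ it gives $Z_{\rm C}\ge(N!)^{n^2-1}/[(n^2)!]^N$, so the series in $\hat z_n$ has radius of convergence zero when $n\ge2$. This remark is not used in the proof.}

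As noted in \cite{JJK}, the result extends to any $\beta$ for which all the numbers $\sqrt{\beta/2}\,q_a$ are positive integers: one takes these numbers as the charges.

\section{An example}

Take $N$ unit charges and one particle of charge $n\ge2$, so that $M=N+n$. The variable $\hat j_0$ occupies exactly the diagonal of $T^{(M)}$, and $D_1=\pat/\pat\hat j_0$. Hence $D_1^N/N!$ turns $\det T^{(M)}$ into the sum of its principal $n\times n$ minors. Each minor is homogeneous of degree $n$, so $d_n(z)^n/n!$ evaluates it at $\hat j_m=m^{n-1}z^m/(n-1)!$. The powers of $z$ cancel between rows and columns, and \eq{ZC} becomes
\be
 Z_{\rm C}=\sum_{\substack{S\subseteq\{1,\ldots,M\}\\ |S|=n}}\det\left[\frac{(k-l)^{n-1}}{(n-1)!}\right]_{k,l\in S} \ .
\ee
This is equation (32) of \cite{JJK}. For $n=2$ it reduces to their equation (14),
\be
 Z_{\rm C}=\sum_{1\le k<l\le M}(l-k)^2=\frac{M^2(M^2-1)}{12}=\frac{(N+1)(N+2)^2(N+3)}{12} \ .
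\ee

\appendix

\section{The combinatorial formula for $Z_{\rm C}$} \label{appA}

The explicit finite sum for a general mixture also follows from \eq{key}. The only further tool is the ordinary Vandermonde determinant. For a finite set $X$ of integers let
\be
 \Delta(X)=\prod_{\substack{k,l\in X\\ k<l}}(l-k) \ ,\qquad
 \sigma(X)=\sum_{k\in X}k \ ,
\ee
and put $c_n=0!\,1!\cdots(n-1)!$. Let $I=(I_1,\ldots,I_P)$ and $J=(J_1,\ldots,J_P)$ denote ordered partitions of $\{1,\ldots,M\}$ with $|I_a|=|J_a|=q_a$. We write $\varepsilon(I,J)$ for the sign of the permutation that maps each $I_a$ increasingly onto $J_a$.

Under \eq{source} we have $T^{(M)}=\sum_ax_aB_a$, where
\be
 (B_a)_{kl}=\frac{(k-l)^{q_a-1}}{(q_a-1)!}\,z_a^{k-l} \ .
\ee
Expand the determinant fully. A term proportional to $\prod_ax_a^{q_a}$ is specified by the rows $I_a$ and columns $J_a$ in which it uses $B_a$, together with a bijection $I_a\to J_a$, for every $a$. Its sign is $\varepsilon(I,J)$ times the signs of these bijections relative to the increasing ones. Summing over the bijections, we get from \eq{key}
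\be \label{minors}
 \rho=\sum_{I,J}\varepsilon(I,J)\prod_{a=1}^P\det(B_a)_{I_a,J_a} \ .
\ee
To evaluate a minor, write $n=q_a$ and take the powers of $z_a$ out of the rows and columns. The binomial theorem,
\be
 \frac{(k-l)^{n-1}}{(n-1)!}=\sum_{r=0}^{n-1}\frac{k^r}{r!}\,\frac{(-l)^{n-1-r}}{(n-1-r)!} \ ,
\ee
factors what remains into two $n\times n$ matrices of Vandermonde type. Their determinants are $\Delta(I_a)/c_n$ and $\Delta(J_a)/c_n$, since in the second one the minus signs cancel against the reversed order of the powers. Thus
\be
 \det(B_a)_{I_a,J_a}=\frac{\Delta(I_a)\Delta(J_a)}{c_{q_a}^2}\,z_a^{\sigma(I_a)-\sigma(J_a)} \ ,
\ee
and integrating \eq{minors} gives
\be \label{full}
 Z_{\rm C}=\frac{1}{\prod_nN_n!}\sum_{I,J}\varepsilon(I,J)\prod_{a=1}^P\frac{\Delta(I_a)\Delta(J_a)}{c_{q_a}^2}\,\delta_{\sigma(I_a),\sigma(J_a)} \ .
\ee

It remains to remove redundant terms, which we do as in \cite{JJK}. Relabeling particles of equal charge, simultaneously in $I$ and $J$, does not change a term. We may therefore drop the prefactor and require that blocks of $I$ of equal size be ordered by their smallest elements. For a unit charge the Kronecker delta forces $I_a=J_a$. Such a block contributes the factor $1$ and a fixed point of the permutation, so it can be deleted. If $S$ denotes the union of the other blocks, we obtain
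\be \label{comb}
 Z_{\rm C}=\sum_{\substack{S\subseteq\{1,\ldots,M\}\\ |S|=M-N_1}}\ \sideset{}{'}\sum_{I,J}\varepsilon(I,J)\prod_{a:\,q_a\ge2}\frac{\Delta(I_a)\Delta(J_a)}{c_{q_a}^2}\,\delta_{\sigma(I_a),\sigma(J_a)} \ .
\ee
Now $I$ and $J$ are ordered partitions of $S$ into blocks of the sizes $q_a\ge2$, and the prime stands for the ordering condition on $I$.

This is equation (46) of \cite{JJK}. There $S$ is written as an increasing function on $\{1,\ldots,K\}$ with $K=M-N_1$, the partitions are listed block by block as $S(i_1),\ldots,S(i_K)$ and $S(j_1),\ldots,S(j_K)$, and $\varepsilon(I,J)=\varepsilon_{i_1\cdots i_K}\varepsilon_{j_1\cdots j_K}$.

As a check, take two double charges. The terms with $J=I$ give $1$, $16$ and $9$. The only other nonzero term has $I=(\{1,4\},\{2,3\})$ and $J=(\{2,3\},\{1,4\})$, and gives $9$. The total is $35$, which agrees with the value $\frac12\binom84$ obtained directly from \eq{Zdef}.

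\section{Relation to earlier work} \label{appB}

The derivation of \eq{ZC} in \cite{JJK} has the following ingredients:
\begin{enumerate}
\item Heine's identity, which turns the generating functional of the Dyson gas into Toeplitz determinants through a double expansion over permutations;
\item functional derivatives, which recover the weight of $M$ unit charges;
\item a lemma that divides out, by differentiation, the zero created when $n$ of these charges coincide;
\item the normalization in that lemma, which requires the coefficient of $(\tau_1\cdots\tau_n)^{n-1}$ in $\prod_{r<s}(\tau_r-\tau_s)^2$;
\item the chain rule and the angular integrals.
\end{enumerate}
Our proof keeps the last item and replaces the first four by the triangular matrix $G$. The picture of a charge $n$ as $n$ coincident unit charges, which we take from \cite{JJK}, survives in the list $w_1,\ldots,w_M$. No self-energy has to be removed, because the pairs inside a particle contribute $1$ in \eq{pairs}. For \eq{comb}, the original paper starts afresh with the confluent Vandermonde determinant, followed by column operations and antisymmetrization. Here both formulas come from \eq{key}.

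We do not claim \eq{key} as a new determinant evaluation. Its two extreme cases, in which all $q_a=1$ or $P=1$, correspond to Toeplitz determinants evaluated in section 3 of \cite{HL}. The general case can be deduced from the known factorization of a Hankel matrix into a confluent Vandermonde matrix, a block diagonal matrix and the transpose of the first; see Lemma 2.6 of \cite{BY} and the references given there. That route needs the value of the confluent Vandermonde determinant as an input, and section \ref{detsec} does not. The triangularity used in section \ref{detsec} is a variant of the classical duality between Newton polynomials and divided differences with repeated nodes, for which see \cite{deBoor}.

\end{document}
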